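# THE SHARP COMPLEXITY AND THE BEST STEP SIZE OF DOUGLAS–RACHFORD SPLITTING FOR MULTI-MARGINAL OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DRMOT solves unregularised Multi-Marginal Optimal Transport (MMOT) by running Douglas–Rachford (DR) splitting and repairing the last iterate. Its known guarantees contain instance-dependent constants and do not cover the repaired plan. We ask how many iterations this plan needs in the worst case, and which step size minimises that number. Consider $m\ge3$ marginals on $n$ points, with masses of order $1/n$ and costs bounded by one. We prove that with step $\lambda$ the error stays below $\varepsilon$ after

$$\Theta\left(\frac{\min\{n^{m-1},\,\lambda^2n^{2m}\}}{\varepsilon^2}+\frac{\lambda n^m+(\lambda n)^{-1}}{\varepsilon}\right)$$

iterations. This holds for every $\lambda>0$, from inverse-polynomial down to exponentially small $\varepsilon$. The lower bound survives even an exact cost-aware recovery. The best step has order $\varepsilon^{1/3}n^{-(2m+1)/3}$ and needs $\Theta(n^{2(m-1)/3}\varepsilon^{-4/3})$ iterations. With a tuned constant step, the unmodified DR iteration therefore has last-iterate exponent exactly $3/4$, where the general theory gives $1/2$.

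## 1 INTRODUCTION

MMOT seeks the cheapest joint distribution with $m$ prescribed marginals. Mai et al. (2022) applied DR splitting to the case $m=2$. Anonymous (2026) extended the method to tensors through a closed-form projection and called it DRMOT. That work proposes two default step sizes, together with a cost-aware recovery that turns the last iterate into a feasible plan.

**The analysed iterate versus the returned plan.** Two guarantees are available for DRMOT. The averaged iterate has objective error at most $\Gamma_{\rm DR}/T$, and the iterates converge linearly. Both $\Gamma_{\rm DR}$ and the linear rate depend on the instance in an unspecified way. Neither result says how the cost of the returned plan scales with $n$, $\varepsilon$ and $\lambda$, so neither can rank step sizes.

**Drift versus oscillation.** The DR variable has a primal part of size $n^{-1/2}$ and a dual part of size $\lambda n^{m/2}$. The usual last-iterate analysis divides the larger size by $\sqrt T$. We show that the larger size only produces a drift, whose contribution decays like $1/T$. An oscillation must move both parts, so its amplitude is limited by the smaller size. A deliberately unbalanced step trades one effect against the other.

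**Contributions.**

1. We prove a **residual bound** whose $T^{-1/2}$ term involves only the smaller of the two sizes (Theorem 3.2).
2. We give **matching upper and lower bounds for the recovered plan at every step size** (Theorems 4.1 and 4.2), and hence the optimal step (Corollary 4.3).
3. We determine the **worst-case size of $\Gamma_{\rm DR}$**, which has order at least $n^{(m-1)/2}$ at every step size (Theorem 4.4).
4. We extend the **$T^{-3/4}$ upper bound** to every Lipschitz convex function on an affine set (Corollary 4.5).

Table 1: Worst-case orders for fixed $m\ge3$ and $\|C\|_\infty=1$, in the accuracy range of Theorem 4.2. All entries are tight. The first two rows are the defaults of Anonymous (2026). One iteration costs $\Theta(n^m)$ operations.

| Step size | Iterations for the recovered last iterate | $\Gamma_{\rm DR}$ |
|---|---|---|
| $\lambda_{\rm scaled}\asymp n^{-(m-1)/2}$ | $n^{m-1}/\varepsilon^2$ | $n^{(m+1)/2}$ |
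| $\lambda_{\rm dim}\asymp n^{-(m-1)}$ | $n^2/\varepsilon^2+n^{m-2}/\varepsilon$ | $n^{m-2}$ |
| $\lambda_0=n^{-(m+1)/2}$ | $n^{m-1}/\varepsilon^2$ | $n^{(m-1)/2}$ |
| $\lambda_\star=\varepsilon^{1/3}n^{-(2m+1)/3}$ | $n^{2(m-1)/3}/\varepsilon^{4/3}$ | $n^{2(m-1)/3}/\varepsilon^{1/3}$ |

**Related theoretical work.** He and Yuan (2015) and Davis and Yin (2016) established $T^{-1/2}$ last-iterate bounds for DR. Davis and Yin also showed that this exponent is optimal at a fixed step size. Applied to MMOT and optimised over $\lambda$, these bounds give $O(n^{m-1}/\varepsilon^2)$ iterations, and we improve both exponents. Faster last-iterate rates are known when one term is smooth (Liu and Hu, 2026), or when the iteration is modified (Li and Lin, 2019). Lu and Yang (2024) analyse a restarted primal–dual method for two marginals. Augustino et al. (2026) solve MMOT by other methods in $\widetilde O(n^m/\varepsilon)$ operations. Our lower bounds show that no constant step gives DRMOT that guarantee.

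We borrow three ideas. Comparing the last iterate with suffix averages is due to Shamir and Zhang (2013). The description of DR on two subspaces as a damped rotation appears in Bauschke et al. (2014) and Demanet and Zhang (2016). Our hard instance encodes repeated doubling in a three-way table, in the spirit of De Loera and Onn (2006).

## 2 PRELIMINARIES

**Notation.** Fix $m\ge2$ and $A\ge3m$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and $A$. Tensors are indexed by cells $i\in[n]^m$, where $n\ge2$. There are $N=n^m$ cells, and each slice $\{i:i_k=j\}$ has $B=n^{m-1}$ cells. The norm $\|\cdot\|$ is Euclidean. We write $r_k(W)$ for the $k$-th marginal and $\mathcal MW=(r_k(W))_k$.

A tensor is *additive* if it has the form $\sum_k\chi_k(i_k)$. Let $P$ be the orthogonal projection onto additive tensors, and let $Q=I-P$. If $\bar W$ is the mean entry of $W$, the closed form of Anonymous (2026) reads $(PW)(i)=\bar W+\sum_k(r_k(W)(i_k)/B-\bar W)$. Its terms are orthogonal, so

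$$\max_k\|r_k(W)\|\le\sqrt B\,\|PW\|\le\|\mathcal MW\|.\tag{1}$$

**Definition 2.1** (Instances and recovery). An *instance* consists of a cost with $\|C\|_\infty\le1$ and probability vectors $p_1,\dots,p_m$ with entries in $[1/(An),A/n]$. Let $\Pi=\{X\ge0:\mathcal MX=p\}$ and $\mathrm{OPT}=\min_\Pi\langle C,X\rangle$. A *recovery rule* assigns to each instance and each $X\ge0$ a plan $\widehat X\in\Pi$ with

$$\|\widehat X-X\|_1\le3\,\mathrm{err}(X),\qquad\mathrm{err}(X):=\sum_k\|r_k(X)-p_k\|_1.$$

The down-scaling of Lin et al. (2022) removes mass at most $\mathrm{err}(X)$. Any non-negative completion then adds at most $2\,\mathrm{err}(X)$. The definition therefore covers rank-one recovery, cost-aware recovery, and the exact solution of the residual transport problem.

**Douglas–Rachford splitting.** DRMOT starts from $Y_0=\bigotimes_kp_k+\lambda C$ and iterates

$$X_t=[Y_t-\lambda C]_+,\qquad V_t=Y_t-X_t,\qquad Y_{t+1}=PX^*+QX_t+PV_t.\tag{2}$$

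Here $X^*$ is an optimal plan, and $PX^*$ depends only on $p$. Note that $V_t\le\lambda C$, with equality on the support of $X_t$. The sequence $Y_t$ converges to a fixed point (Bauschke and Combettes, 2017).

**Definition 2.2** (Complexity). Given a recovery rule, $T(\varepsilon,\lambda)$ is the least $T$ such that $\langle C,\widehat X_t\rangle-\mathrm{OPT}\le\varepsilon$ for every instance and every $t\ge T$.

**The two sizes.** Put

$$R=\max\{n^{-1/2},\lambda\sqrt N\},\qquad D=\min\{n^{-1/2},\lambda\sqrt N\},\qquad K=\max\{\lambda N,(\lambda n)^{-1}\}.$$

The sizes agree at $\lambda_0=(nN)^{-1/2}$. We have $K=R^2/\lambda=\sqrt B\,R/D\ge\sqrt N R$.

The fixed points of (2) are the sums $Y^*=X^*+V^*$ in which $X^*$ is optimal, $V^*$ is additive, and $V^*\le\lambda C$ with equality on the support of $X^*$. Every slice meets that support. Hence each component function of $V^*$ has oscillation at most $2\lambda$, and

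$$0\le\lambda C-V^*\le c_1\lambda,\qquad c_1=2m+2.$$

Every $X\ge0$ satisfies $\|X\|\le\|r_1(X)\|$. It follows that $\|Y_0-Y^*\|\lesssim R$.

**Standard identities.** Fix $Y^*$ and define

$$u_t=X_t-X^*,\quad v_t=V_t-V^*,\quad w_t=u_t+v_t,\quad a_t=Pu_t,\quad b_t=Qv_t.$$

Then $w_{t+1}=Qu_t+Pv_t$ and $Y_t-Y_{t+1}=a_t+b_t$. Let $\delta_t=\|a_t+b_t\|$, $g_t=\langle u_t,v_t\rangle$ and $\varphi_t=\langle\lambda C-V^*,X_t\rangle$. Complementarity gives, for all $s,t$,

$$0\le\varphi_t\le g_t=\varphi_t-\langle X^*,v_t\rangle,\qquad\varphi_t-\varphi_s\le\langle v_t,u_t-u_s\rangle.\tag{3}$$

Any two tensors satisfy

$$\|u+v\|^2=\|Qu+Pv\|^2+\|Pu+Qv\|^2+2\langle u,v\rangle.\tag{4}$$

Thus $\|w_t\|^2=\|w_{t+1}\|^2+\delta_t^2+2g_t$. Also $g_t=\langle w_{t+1},a_t+b_t\rangle$. Consequently, for all $t$ and $T$,

$$\|u_t\|,\ \|v_t\|,\ \Big\|\sum_{s<T}a_s\Big\|,\ \Big\|\sum_{s<T}b_s\Big\|\lesssim R,\qquad\sum_sg_s\lesssim R^2,\qquad g_t\lesssim R\delta_t.\tag{5}$$

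Write $\partial u_t=u_{t+1}-u_t$, and likewise for other sequences. Differencing the update gives $Q\partial u_t=-b_{t+1}$ and $P\partial v_t=-a_{t+1}$. So (4) yields

$$\delta_t^2-\delta_{t+1}^2=\|\partial a_t\|^2+\|\partial b_t\|^2+2\langle\partial u_t,\partial v_t\rangle.\tag{6}$$

The last term is non-negative by (3), so $\delta_t$ is non-increasing. Finally, (1) gives $\mathrm{err}(X_t)\le m\sqrt N\delta_t$. Therefore

$$\langle C,\widehat X_t\rangle-\mathrm{OPT}=\langle C-V^*/\lambda,\widehat X_t\rangle\lesssim\varphi_t/\lambda+\sqrt N\delta_t.\tag{7}$$

## 3 THE LAST DRMOT ITERATE

### 3.1 Balance of the primal and dual residuals

Over any window, the two parts of the residual have equal sums of squares, up to boundary terms.

**Lemma 3.1** (Balance). *For $s\le s'$,*

$$\sum_{t=s+1}^{s'}\big(\|a_t\|^2-\|b_t\|^2\big)=\big[\varphi_t-\langle a_t,v_t\rangle\big]_{t=s}^{t=s'}+O(\delta_s^2).$$

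*Proof.* The product rule for differences gives

$$\|a_{t+1}\|^2=\langle\partial a_t,v_t\rangle-\partial\langle a_t,v_t\rangle,\qquad\|b_{t+1}\|^2=\langle\partial b_t,u_t\rangle-\partial\langle b_t,u_t\rangle.\tag{8}$$

Since $\partial a_t=\partial u_t+b_{t+1}$, we have $\langle\partial a_t,v_t\rangle=\langle\partial u_t,v_t\rangle+\langle b_t,b_{t+1}\rangle$. By (3),

$$0\le\partial\varphi_t-\langle\partial u_t,v_t\rangle\le\langle\partial u_t,\partial v_t\rangle.$$

Also $2\langle b_t,b_{t+1}\rangle=\|b_t\|^2+\|b_{t+1}\|^2-\|\partial b_t\|^2$. Sum the first identity of (8) over $s\le t<s'$, and bound the remainders by (6). □

### 3.2 A residual bound governed by the smaller size

By Lemma 3.1 it suffices to control either part of the residual. The identities (8) let us choose the part associated with the smaller size.

**Theorem 3.2** (Residual bound). *For every instance, every $\lambda>0$, and every $T$ above a sufficiently large constant multiple of $B\log n$,*

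$$\delta_T\lesssim\frac D{\sqrt T}+\frac RT.$$

The standard bound is $R/\sqrt T$. The proof is in Appendix 6.

### 3.3 The objective at the last iterate

For small steps, the estimate $\varphi_T\lesssim R\delta_T$ is too weak. The next lemma replaces it.

**Lemma 3.3** (Last value). *Let $T\ge4$. Suppose that $\|v_t\|\lesssim D$ and $\delta_t\lesssim\min\{D,\ D/\sqrt T+R/T\}$ for $T/2\le t\le T$. Then*

$$\varphi_T\lesssim\frac{D^2}{\sqrt T}+\frac{R^2}T.$$

*Proof.* Apply (4) to the pair $(u_t-Qu_s,v_t)$ and use (3). This gives

$$\varphi_t-\varphi_s\le\tfrac12\|w_t-Qu_s\|^2-\tfrac12\|w_{t+1}-Qu_s\|^2-\langle v_t,a_s\rangle.$$

Let $2\le W\le T/2$ and $s_1=T-W+1$. Sum over all pairs $s_1\le s\le t\le T$. For each $s$, the squared norms telescope to at most $\frac12\|v_s+a_s\|^2\lesssim D^2$. For each $t$, the sum $\sum_{s=s_1}^ta_s=a_{s_1}+Pv_{s_1}-Pv_t$ has norm $O(D)$. Hence

$$H_W:=\sum_{j=0}^{W-1}(W-1-2j)\varphi_{T-j}\lesssim WD^2.$$

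The triangular averages $F_W=\frac2{W(W+1)}\sum_{j=0}^{W-1}(W-j)\varphi_{T-j}$ satisfy

$$F_{W-1}-F_W=\frac{2H_W}{W(W^2-1)}\lesssim\frac{D^2}{W^2}.$$

By (3) and (5), $F_{\lfloor T/2\rfloor}\lesssim R^2/T$. Therefore $F_{\lfloor\sqrt T\rfloor}\lesssim R^2/T+D^2/\sqrt T$. The same bound then holds for some $\varphi_s$ with $T-\sqrt T\le s\le T$. Lemma 3.1 gives $\varphi_T-\varphi_s\lesssim D\delta_s+\sqrt T\delta_s^2$, which has the required order. □

## 4 CONVERGENCE RATES

Define

$$\Phi(\varepsilon,\lambda)=\frac{ND^2}{\varepsilon^2}+\frac K\varepsilon,\qquad\text{where }ND^2=\min\{B,(\lambda N)^2\}.$$

**Theorem 4.1** (Upper bound). *Let $m\ge2$, $\lambda>0$ and $0<\varepsilon\le n^{-1/2}$. For every recovery rule, $T(\varepsilon,\lambda)\lesssim\Phi(\varepsilon,\lambda)+B\log n$.*

*Proof.* Let $T$ exceed a large multiple of the right side. By Theorem 3.2, for $t\ge T/2$,

$$\sqrt N\delta_t\lesssim\sqrt N D/\sqrt T+K/T,$$

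and this is an arbitrarily small multiple of $\varepsilon$. If $\lambda\ge\lambda_0$, then $\varphi_T/\lambda\lesssim R\delta_T/\lambda=\sqrt N\delta_T$, and (7) finishes the proof.

Suppose $\lambda<\lambda_0$. For $t\ge T/2$, (1) gives $\|r_k(X_t)-p_k\|_\infty\le\sqrt B\delta_t<1/(An)$. So every slice meets the support of $X_t$. Since $T\ge\max\{B,K\}$, we also have $\sqrt B\delta_t\lesssim D$. Lemma 6.2(ii) below then gives $\|v_t\|\lesssim D$. By Lemma 3.3, $\varphi_T/\lambda\lesssim\sqrt ND/\sqrt T+K/T$. Now apply (7). □

**Theorem 4.2** (Matching lower bound). *Let $m\ge3$. There is a constant $c>0$ with the following property. Suppose $n$ has a divisor $\ell$ such that*

$$2^{-c\ell}\le\varepsilon\le c\,\ell^{-3}B^{-1/2}.\tag{9}$$

*Then $T(\varepsilon,\lambda)\asymp\Phi(\varepsilon,\lambda)$ for every $\lambda>0$ and every recovery rule.*

The proof is in Appendix 8. The choice $\ell=n$ covers $2^{-cn}\le\varepsilon\le cn^{-(m+5)/2}$ for every $n$. When $n$ is a power of two, choosing $\ell\asymp\log(1/\varepsilon)$ extends the range up to order $B^{-1/2}/\log^3n$. Thus linear convergence gives no worst-case gain until the accuracy is exponentially small in $n$.

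**Corollary 4.3** (Optimal step). *Under the hypotheses of Theorem 4.2,*

$$\inf_{\lambda>0}T(\varepsilon,\lambda)\asymp B^{2/3}\varepsilon^{-4/3}.$$

*This order is attained at $\lambda_\star=(\varepsilon/(nN^2))^{1/3}$.*

*Proof.* We have $\lambda_\star\le\lambda_0$, and both terms of $\Phi(\varepsilon,\lambda_\star)$ equal $B^{2/3}\varepsilon^{-4/3}$. Increasing $\lambda$ cannot decrease the first term. Decreasing $\lambda$ increases the second. □

For three marginals, both default steps need order $(n/\varepsilon)^2$ iterations, while $\lambda_\star$ needs order $(n/\varepsilon)^{4/3}$.

**Theorem 4.4** (The ergodic constant). *Let $m\ge2$ and $\Gamma_{\rm DR}=\sup_T\big|\sum_{t<T}(\langle C,X_t\rangle-\mathrm{OPT})\big|$. Every instance has $\Gamma_{\rm DR}\lesssim K$. For each $n$, a single instance has $\Gamma_{\rm DR}\ge K/8\ge\sqrt B/8$ for every $\lambda$.*

The upper bound is the standard ergodic estimate with its constant made explicit. Appendix 7 proves both bounds.

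**Corollary 4.5** (Beyond transport). *Let $f$ be convex and $\Lambda$-Lipschitz on a Euclidean space. Let $X^*$ minimise $f$ over an affine set $\mathcal A$, and suppose $\|Y_0-X^*\|\le R$. Run DR on $f+\mathbb I_{\mathcal A}$ with $X_t=\mathrm{prox}_{\lambda f}(Y_t)$ and $\lambda=RT^{-1/4}/\Lambda$. Then, with an absolute constant,*

$$f(\mathsf{Proj}_{\mathcal A}X_T)-f(X^*)\lesssim\Lambda R\,T^{-3/4}.$$

The proof is at the end of Appendix 6.

## 5 CONCLUSION

We determined the high-accuracy complexity of the plan that DRMOT returns, as a function of the step size. The best step lies below the one that balances the primal and dual sizes, and it improves the dependence on accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$.

These are worst-case statements about the time after which the error stays small. We ran no experiments and do not claim that $\lambda_\star$ is faster on particular benchmarks. We have not determined the dependence on $m$, or whether Theorem 4.1 is sharp for $m=2$ or outside the range (9).

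## AI USE STATEMENT

An AI model derived the results and wrote this paper. The proofs have not been machine-checked.

## 6 PROOF OF THEOREM 3.2: RESIDUAL BOUND

### 6.1 Bounding the smaller variable

Neither variable is confined to a bounded set. We first show that the residual controls the smaller one.

**Lemma 6.1** (Mean of the dual variable). *Let $\mu_t$ be the mean entry of $v_t$. There is a tensor $E$, independent of $t$, with $\|E\|\lesssim n^{-1/2}$ and*

$$-2A\big(c_1\lambda+g_t+\langle E,b_t\rangle\big)\le\mu_t\le c_1\lambda.$$

*Proof.* We have $v_t\le c_1\lambda$ entrywise, which gives the upper bound. Put $\alpha=1/(2A)$ and write $p_k=\alpha\mathbf 1/n+(1-\alpha)p_k'$. Each $p_k'$ is a probability vector with entries at most $2A/n$. The tensor

$$E=X^*-\alpha\mathbf 1/N-(1-\alpha)\textstyle\bigotimes_kp_k'$$

has norm $O(n^{-1/2})$ and zero marginals. So $\langle E,v_t\rangle=\langle E,b_t\rangle$. Expand this identity, and use $v_t\le c_1\lambda$ and $\langle X^*,v_t\rangle\ge-g_t$. □

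**Lemma 6.2** (The smaller variable).

*(i) If $\lambda\ge\lambda_0$, then $\|u_t\|\lesssim D+\sqrt B\delta_t$.*

*(ii) If $\lambda\le\lambda_0$, then $|\langle\partial a_t,v_t\rangle|\lesssim(D+\sqrt B\delta_t)\|\partial a_t\|$. If in addition every slice meets the support of $X_t$, then $\|v_t\|\lesssim D+\sqrt B\delta_t$.*

*Proof.* (i) By non-negativity and (1), $\|u_t\|\le\|r_1(X_t)\|+\|p_1\|\le2\|p_1\|+\sqrt B\delta_t$.

(ii) Here $R=n^{-1/2}$. Put $\zeta=\lambda+\delta_t/\sqrt n$. Lemma 6.1 and (5) give $|\mu_t|\lesssim\zeta$. Write $Pv_t=\mu_t+\sum_k\chi_k(i_k)$, with each $\chi_k$ of mean zero. The number $\mu_t+\chi_k(j)$ is a slice average of $v_t$, so $\chi_k(j)\le O(\zeta)$.

Call a cell *live* if it lies in the support of $X_t$ or $X_{t+1}$. Call a slice live if it contains a live cell. At a live cell $i$, either $v_t(i)\ge0$ or $v_{t+1}(i)\ge0$. Since $Pv_t=v_t-b_t$, it follows that

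$$\chi_k(i_k)\ge-|\partial v_t(i)|-|b_t(i)|-O(\zeta).$$

The slices of one mode are disjoint, and $\|\partial v_t\|\le\|\partial w_t\|=\delta_t$. So the sum of $\chi_k(j)^2$ over live slices is $O(n\zeta^2)$.

Obtain an additive tensor $G$ from $Pv_t$ by setting $\chi_k$ to zero on all other slices. Then $\|G\|\lesssim\sqrt N\zeta=D+\sqrt B\delta_t$, and $G=Pv_t$ on live cells. The tensor $\partial u_t$ is supported on live cells, so

$$\langle\partial a_t,v_t\rangle=\langle\partial u_t,Pv_t\rangle=\langle\partial u_t,G\rangle=\langle\partial a_t,G\rangle.$$

If every slice is live, then $v_t=G+b_t$. □

### 6.2 The recursion

Consider a window of length $W$ that starts at $s$. By Lemma 3.1 and (5), the sums of $\|a_t\|^2$ and $\|b_t\|^2$ over $s<t\le s+W$ differ by $O(R\delta_s)$. By (6), the sums of $\|\partial a_t\|$ and $\|\partial b_t\|$ over $s\le t<s+W$ are each at most $\sqrt W\delta_s$.

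Sum the second identity of (8) if $\lambda\ge\lambda_0$, and the first otherwise. Lemma 6.2 and the monotonicity of $\delta_t$ give a constant $c_2$ such that

$$\delta_{s+W}^2\le c_2\delta_s\Big(\psi(W)+\sqrt{B/W}\,\delta_s\Big),\qquad\psi(W):=\frac D{\sqrt W}+\frac RW.\tag{10}$$

For $W\ge W_0:=\lceil(32c_2)^2B\rceil$, the right side is at most $\delta_s^2/16+8c_2^2\psi(W)^2$. Hence

$$\delta_{s+W}\le\delta_s/4+3c_2\psi(W).$$

Going backwards from $T$, use windows of lengths $W_j=\max\{W_0,\lceil2^{-j-1}T\rceil\}$ for $1\le j\le\lceil\log_4T\rceil$. Their total length is at most $T/2+W_0\lceil\log_4T\rceil$, which is at most $T$ by hypothesis. Since $\psi(W_j)\le2^{j+1}\psi(T)$,

$$\delta_T\le\frac{\delta_0}T+3c_2\sum_j4^{1-j}2^{j+1}\psi(T)\lesssim\psi(T).\qquad\square$$

**Proof of Corollary 4.5.** Let $P$ project onto the normal space of $\mathcal A$, and choose $V^*\in\lambda\partial f(X^*)$ in that space. Put $D=\lambda\Lambda\le R$ and $\varphi_t=\lambda f(X_t)-\lambda f(X^*)-\langle V^*,u_t\rangle$. Since $V_t\in\lambda\partial f(X_t)$, convexity gives the inequalities in (3). So (5), (6) and Lemmas 3.1 and 3.3 remain valid.

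Now $\|v_t\|\le2D$ for all $t$. Thus (10) holds without the term containing $B$, and we may take $W_0=1$. For $T$ above an absolute constant we obtain $\delta_t\lesssim D/\sqrt T+R/T\lesssim D$ for $t\ge T/2$. Lemma 3.3 then gives $\varphi_T\lesssim D^2/\sqrt T+R^2/T$. For smaller $T$, these bounds follow from (5). Finally,

$$f(X_T-a_T)-f(X^*)\le\varphi_T/\lambda+2\Lambda\delta_T\lesssim\Lambda RT^{-3/4}.\qquad\square$$

## 7 PROOF OF THEOREM 4.4: THE DIAGONAL INSTANCE

We have $\lambda(\langle C,X_t\rangle-\mathrm{OPT})=\varphi_t+\langle V^*,a_t\rangle$ and $\|V^*\|\lesssim R$. Summing and using (5) gives $\Gamma_{\rm DR}\lesssim R^2/\lambda=K$.

For the lower bound, take uniform marginals and $0<\gamma\le1/2$. Let $C=1-\gamma$ on the diagonal cells $(j,\dots,j)$ and $C=1$ elsewhere. Then $\mathrm{OPT}=1-\gamma$ and $PC=1-\gamma/B$. By induction in (2), $X_t=\mathbf 1/N-t\lambda QC$ as long as $t\lambda n\gamma\le1$. These iterates are feasible, and their off-diagonal mass is

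$$(1-1/B)(1-t\lambda n\gamma)\ge\tfrac14\qquad\text{for }0\le t\le(2\lambda n\gamma)^{-1}.\tag{11}$$

Take $\gamma=1/2$. For every $t$, twice the objective error equals the off-diagonal mass plus $\|X_t\|_1-1$. By (11), the off-diagonal masses sum to at least $1/(4\lambda n)$. At any fixed point, the mean of $V^*$ is $\lambda\,\mathrm{OPT}$. Therefore

$$\sum_{t<T}(\|X_t\|_1-1)=\langle\mathbf 1,Y_0-Y_T\rangle\longrightarrow\tfrac12\lambda N(1-1/B)\ge\tfrac14\lambda N.$$

Thus $\Gamma_{\rm DR}\ge K/8$. □

Every recovery rule leaves a feasible iterate unchanged. Taking $\gamma=8\varepsilon$ in (11) therefore also proves

$$T(\varepsilon,\lambda)\ge\frac1{16\lambda n\varepsilon}\qquad\text{for }\varepsilon\le\tfrac1{16}.\tag{12}$$

## 8 PROOF OF THEOREM 4.2: A SLOW ROTATION

We construct a support with one very small singular value and place two instances on it. Their data are close and their solutions are far apart, so one of the two orbits arrives late. We then show that a late orbit must circle its solution for a long time.

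For small $c$, condition (9) forces $\ell$ to exceed any given constant and gives $\ell\gtrsim\log n$. It also gives $K/\varepsilon\ge\sqrt B/\varepsilon\gtrsim B\log n$. So the upper bound follows from Theorem 4.1.

### 8.1 The support

Let $h=\lfloor\ell/2\rfloor$. Name the points of $[\ell]$ as $1,\dots,h$ and $1',\dots,(\ell-h)'$. Choose an integer $L\le h/4$ such that $\ell2^{-L}$ is below a small constant. Let $J$ be the interval of $L$ integers starting at $\lceil h/3\rceil$. Put $\nu_j=2$ for $j\in J$ and $\nu_j=1$ otherwise.

For $j\le h$, *stage $j$* consists of the following $m$ cells. Every coordinate not mentioned equals $j'$.

- The cell $z_j$ has coordinates $1,2,3$ equal to $j$.
- The cell $e_j$ has coordinate $1$ equal to $j$. If $j<h$, its coordinate $3$ is $j+1$.
- The cell $f_j$ has coordinate $2$ equal to $j$. If $j\in J$, its coordinate $3$ is $j+1$.
- For $4\le k\le m$, the cell $o_{jk}$ has coordinate $k$ equal to $j$.

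The *staircase* runs from $(1',\dots,1')$ to $((\ell-h)',\dots,(\ell-h)')$, raising one coordinate at a time in cyclic order. Let $S_0$ be the union of the stages and the staircase. It has $m(\ell-1)+1$ cells, which is the rank of $\mathcal M$ on $[\ell]^m$. Every slice contains between $1$ and $2m$ of them.

**Lemma 8.1** (One unstable coordinate). *If $x$ is supported on $S_0$, then*

$$\|x\|_\infty\lesssim\|\mathcal Mx\|_1+|x(z_h)|.$$

*Moreover, $\mathcal Mx=0$ implies $x=0$.*

*Proof.* Let $\Delta$ denote the right side. The marginals at the unprimed points show that the numbers

$$x(e_j)+x(z_j),\qquad x(f_j)+x(z_j),\qquad x(o_{jk}),\qquad x(z_{j+1})-\nu_jx(z_j)\quad(j<h)$$

are bounded in absolute value by numbers $s_j$ with $\sum_js_j\lesssim\|\mathcal Mx\|_1$. The backward recursion $|x(z_j)|\le(|x(z_{j+1})|+s_j)/\nu_j$ gives $\max_j|x(z_j)|\lesssim\Delta$. Summing this recursion over the interval $J$ gives $\sum_{j\in J}|x(z_j)|\lesssim\Delta$. In particular, all stage entries are $O(\Delta)$.

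In each mode, stage $j$ contributes $-x(z_j)+O(s_j)$ to the marginal at $j'$. The only exception is mode $3$ for $j\in J\cup\{h\}$, which has an extra term $O(|x(z_j)|)$. Take the staircase part of $x$, and subtract $x(z_j)$ from its entry at $(j',\dots,j')$ for each $j\le h$. The resulting tensor has marginals of $\ell_1$ norm $O(\Delta)$.

Each initial segment of the staircase is its intersection with a union of slices of a single mode. So the partial sums of this tensor along the staircase are $O(\Delta)$, and hence so are its entries.

Finally, the third marginal at the point $1$ equals $x(z_1)$. If $\mathcal Mx=0$, the forward recursion gives $x(z_h)=0$, and therefore $x=0$. □

By the dimension count, every admissible family of marginals is realised by a unique tensor on $S_0$. Let $x^0$ be the one whose marginals vanish except in mode $3$, where they equal $2^{-L}$ at $1$ and $-2^{-L}$ at $1'$. Then $x^0(z_j)=1$ for all $j>\max J$. Lemma 8.1 gives $\|x^0\|_\infty\lesssim1$.

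Next put $\kappa_j=\prod_{i<j}\nu_i^{-1}$. Define an additive tensor $y^0$ by

$$\chi_3(j)=\kappa_j,\qquad\chi_1(j)=-\kappa_{j+1}\ \ (j<h),\qquad\chi_2(j)=-\kappa_{j+1}\ \ (j\in J),$$

with all other values zero. This tensor is bounded and equals $1$ on a constant fraction of all cells. It vanishes on $S_0$, except that $y^0(z_h)=2^{-L}$.

### 8.2 Singular vectors

Write $n=q\ell$ and $[n]=[\ell]\times[q]$. Let $S$ consist of the cells $((i_1,s),\dots,(i_m,s))$ with $i\in S_0$ and $s\in[q]$. Let $P_S$ set all entries outside $S$ to zero.

We work in the space $\mathcal H$ of tensors invariant under simultaneous permutations of $[q]$. Let $\mathcal U\subset\mathcal H$ be the tensors supported on $S$, and let $\mathcal V\subset\mathcal H$ be the additive ones. Both have dimension $|S_0|$, and we regard $x^0\in\mathcal U$ and $y^0\in\mathcal V$. By invariance and the closed form of $P$,

$$\|w\|_\infty\le\|w\|/\sqrt q\quad(w\in\mathcal H),\qquad\|G\|_\infty\lesssim\|G\|/\sqrt{qB}\quad(G\in\mathcal V).\tag{13}$$

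The map $P:\mathcal U\to\mathcal V$ is a bijection with adjoint $P_S$. Take orthonormal singular vectors, so that $Px_j=\omega_jy_j$ and $P_Sy_j=\omega_jx_j$ with $0<\omega_1\le\omega_2\le\cdots$. By (1), every $\omega_j^2$ is at most $2m^2/B\le1/2$. Write $x=x_1$, $y=y_1$, $\omega=\omega_1$ and $\theta=\omega\sqrt B$.

**Lemma 8.2** (The slow pair). *We have*

$$\omega_2\gtrsim\frac1{\ell\sqrt B},\qquad\|x\|_\infty\lesssim n^{-1/2},\qquad\|y\|_\infty\lesssim N^{-1/2},\qquad\theta\asymp\frac{2^{-L}}\ell.$$

*Proof.* If $\xi\in\mathcal U$ vanishes at $z_h$, Lemma 8.1 gives $\|\xi\|\lesssim\ell\|\mathcal M\xi\|$. These tensors form a hyperplane, so (1) gives the bound on $\omega_2$.

Both $\sqrt B\|Px^0\|$ and $\|P_Sy^0\|$ are $O(\sqrt q\,2^{-L})$. Divide by $\omega_2$ and use (13). The component of $x^0$ orthogonal to $x$ then has entries $O(\ell2^{-L})$, and so does the component of $y^0$ orthogonal to $y$.

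Since $\|x^0\|\asymp\sqrt n$ and $\|y^0\|\asymp\sqrt N$, the two entrywise bounds follow. We also get $|x(z_h)|\asymp n^{-1/2}$ and $|\langle y^0,y\rangle|\asymp\sqrt N$. The last claim follows from

$$\omega\langle y^0,y\rangle=\langle y^0,x\rangle=q2^{-L}x(z_h).\qquad\square$$

### 8.3 One of two orbits is late

Fix a small constant $c_3$, and define

$$X^\pm=\alpha_\pm\mathbf 1_S\pm c_3x/\sqrt n,\qquad V^\pm=\pm c_3\lambda\sqrt N\,y,\qquad Y^\pm=X^\pm+V^\pm.$$

Here $\alpha_\pm$ is chosen so that $X^\pm$ has mass one. Since $|\langle\mathbf 1,x\rangle|\le\omega\sqrt N=\theta\sqrt n$, we have $\alpha_\pm=(1+O(\theta))/|S|$. For small $c_3$, the entries of $X^\pm$ on $S$ lie in $[1/(2|S|),2/|S|]$, and $\|V^\pm\|_\infty\le\lambda/2$.

Let $p^\pm=\mathcal MX^\pm$. Let $C^\pm=V^\pm/\lambda$ on $S$ and $C^\pm=1$ elsewhere. The marginals lie in $[1/(2mn),8/n]$, so these are instances. Their orbits $Y_t^\pm$ stay in $\mathcal H$.

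The reduced costs $C^\pm-V^\pm/\lambda$ vanish on $S$ and are at least $1/2$ elsewhere. Since $P:\mathcal U\to\mathcal V$ is a bijection, $Y^\pm$ is the only fixed point in $\mathcal H$. Hence $Y_t^\pm\to Y^\pm$. Put $\pi=P(X^+-X^-)$. Lemma 8.2 gives

$$\|Y^+-Y^-\|\gtrsim R,\qquad\|C^+-C^-\|_\infty\lesssim\theta,\qquad\|\pi\|_\infty\lesssim\theta/N,\qquad\|Y_0^+-Y_0^-\|\lesssim\theta R.$$

**Lemma 8.3** (Slow separation). *For every $T$, $\|Y_T^+-Y_T^-\|^2\lesssim\theta R^2(1+T/K)$.*

*Proof.* Put $U_t=X_t^+-X_t^-$, $Z_t=V_t^+-V_t^-$ and $\Xi_t=U_t+Z_t$. Then $\Xi_{t+1}=\pi+QU_t+PZ_t$ and $PU_t=\pi+a_t^+-a_t^-$. Expanding gives

$$\|\Xi_{t+1}\|^2\le\|\Xi_t\|^2-2\langle U_t,Z_t\rangle+2\langle Z_t,\pi\rangle-2\langle\pi,a_t^+-a_t^-\rangle.$$

By (5), the last terms sum to $O(\|\pi\|R)=O(\theta R^2)$. Complementarity gives $\langle U_t,Z_t\rangle\ge\lambda\langle U_t,C^+-C^-\rangle$. So the two middle terms are at most

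$$O(\theta)\sum_\pm\big(\lambda\|X_t^\pm\|_1+\|V_t^\pm\|_1/N\big).$$

For either orbit, (5) gives $\sum_{t<T}\|X_t\|_1=T+O(\sqrt NR)\lesssim T+K$. Since $V_t\le\lambda$, we have $\|V_t\|_1/N\le O(\lambda)-\mu_t$. By Lemma 6.1 and (5), these terms sum to $O(\lambda T+R^2)$. Now use $\lambda=R^2/K$. □

Take $T_1=\lfloor c_4K/\theta\rfloor$ for a small constant $c_4$. Since $\theta$ is small, the two orbits are within $\frac12\|Y^+-Y^-\|$ of each other at time $T_1$. So one of the two instances has

$$\|w_{T_1}\|\gtrsim R.\tag{14}$$

Fix that instance, and write $X^*$ for its optimal plan.

### 8.4 A late orbit must rotate

**Lemma 8.4** (Persistent error). *Suppose $K/\theta$ exceeds a sufficiently large constant multiple of $\ell^3B$. Then there is a time $t\ge T_1+B/\theta^2$ at which every recovery rule gives*

$$\langle C,\widehat X_t\rangle-\mathrm{OPT}\gtrsim\theta\sqrt n\,D.$$

*Proof.* **The linear region.** Let $\Omega$ be the set of $w\in\mathcal H$ with $|w|\le1/(2|S|)$ on $S$ and $|w|\le\lambda/2$ elsewhere. If $w_t\in\Omega$, then $u_t=P_Sw_t$ and $w_{t+1}=\mathcal Lw_t$, where $\mathcal L=QP_S+P(I-P_S)$.

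Write $y_j=\omega_jx_j+\sigma_jx_j'$, where $\sigma_j=(1-\omega_j^2)^{1/2}$ and $x_j'$ is a unit tensor that vanishes on $S$. Then

$$\mathcal Lx_j=\sigma_j(\sigma_jx_j-\omega_jx_j'),\qquad\mathcal Lx_j'=\sigma_j(\omega_jx_j+\sigma_jx_j').$$

The planes $\mathrm{span}(x_j,y_j)$ are mutually orthogonal. On plane $j$, the map $\mathcal L$ rotates by $\arcsin\omega_j$ and contracts by $\sigma_j$, while $I-\mathcal L$ multiplies lengths by $\omega_j$. On the orthogonal complement of all the planes in $\mathcal H$, tensors vanish on $S$ and $\mathcal L=0$.

Split $w=w^{\rm s}+w^{\rm f}$, where $w^{\rm s}$ is the component in the first plane. For a small constant $c_5$, put

$$\rho=c_5D,\qquad\eta=\frac\rho{\ell^{3/2}\sqrt B},\qquad\mathcal Z=\{w\in\mathcal H:\|w^{\rm s}\|\le\rho,\ \|(I-\mathcal L)w^{\rm f}\|\le\eta\}.$$

We check that $\mathcal Z\subset\Omega$. Each of the three components of $w\in\mathcal Z$ has entries $O(\rho/\sqrt n)$ on $S$ and $O(\rho/\sqrt N)$ elsewhere:

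- For $w^{\rm s}$, this follows from Lemma 8.2.
- The component in the other planes has norm at most $\eta/\omega_2\lesssim\rho/\sqrt\ell$. Off $S$, it agrees with an element of $\mathcal V$ of at most twice that norm. Apply (13).
- The remaining component has norm at most $\eta$. Apply (13) again.

Since $\rho/\sqrt n\le c_5/n$ and $\rho/\sqrt N\le c_5\lambda$, the inclusion holds for small $c_5$. Also $\mathcal L\mathcal Z\subset\mathcal Z$, and every element of $\mathcal Z$ has norm $O(c_5D)$.

**Entry into $\mathcal Z$.** For small $c_5$, (14) gives $w_{T_1}\notin\mathcal Z$. Since $w_t\to0$, there is a first $t_0>T_1$ with $w_{t_0}\in\mathcal Z$. Theorem 3.2 gives

$$\delta_{T_1}\lesssim D/\sqrt{T_1}+D\theta/\sqrt B.$$

By the hypothesis, and because $\theta\lesssim\ell^{-2}$ with $\ell$ large, we get $\delta_{T_1}\le\eta/2$.

At time $t_0$ the update is linear, so $\|(I-\mathcal L)w_{t_0}^{\rm f}\|\le\delta_{t_0}$. Since $\|I-\mathcal L\|\le1$,

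$$\|(I-\mathcal L)w_{t_0-1}^{\rm f}\|\le\delta_{t_0}+\delta_{t_0-1}\le\eta.$$

But $w_{t_0-1}\notin\mathcal Z$. Hence $\|w_{t_0-1}^{\rm s}\|>\rho$, and so $\|w_{t_0}^{\rm s}\|\ge\rho/2$.

From then on the orbit stays in $\mathcal Z$. Between times $t_0+\omega^{-2}$ and $t_0+2\omega^{-2}$, its slow component makes a full turn in steps of angle $\arcsin\omega$ and has length at least $\rho/8$. At some such time $t$,

$$\langle x,X_t-X^*\rangle=\langle x,w_t\rangle\ge\rho/16.$$

**Recovery cannot remove the error.** We have $\|\widehat X_t-X_t\|_1\lesssim\sqrt N\eta$. So recovery changes the last inner product by $O(\sqrt B\eta)=O(\rho\ell^{-3/2})$, and $\langle x,\widehat X_t-X^*\rangle\ge\rho/32$.

The plans $\widehat X_t$ and $X^*$ have the same marginals, and $y$ is additive. Therefore

$$0=\langle y,\widehat X_t-X^*\rangle=\omega\langle x,\widehat X_t-X^*\rangle+\langle y,(I-P_S)\widehat X_t\rangle.$$

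Since $\|y\|_\infty\lesssim N^{-1/2}$, the plan $\widehat X_t$ has mass $\gtrsim\omega\sqrt N\rho=\theta\sqrt n\,\rho$ outside $S$. Each of those cells has reduced cost at least $1/2$. □

### 8.5 Choice of parameters

If $\lambda\le\lambda_\star$, then $\Phi\le2/(\lambda n\varepsilon)$, and (12) proves the theorem.

Suppose $\lambda>\lambda_\star$, and put $\tau=\sqrt nD=\min\{1,\lambda/\lambda_0\}$. Then $\tau\ge(\varepsilon/\sqrt B)^{1/3}$, so (9) gives

$$2^{-c\ell}\le\varepsilon/\tau\le\varepsilon^{2/3}B^{1/6}\le c^{2/3}\ell^{-2}.$$

For small $c$, Lemma 8.2 lets us choose an admissible $L$ such that $\theta\asymp\varepsilon/\tau$ and the error in Lemma 8.4 exceeds $\varepsilon$. The hypothesis of Lemma 8.4 holds, because $K\tau\ge\sqrt B$ gives

$$K/\theta\gtrsim\sqrt B/\varepsilon\ge\ell^3B/c.$$

Consequently

$$T(\varepsilon,\lambda)\gtrsim\frac B{\theta^2}+\frac K\theta\asymp\frac{ND^2}{\varepsilon^2}+\frac{\tau K}\varepsilon.$$

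If $\lambda\ge\lambda_0$, then $\tau=1$ and the right side is $\Phi$. Otherwise $K=1/(\lambda n)$, and (12) supplies the term $K/\varepsilon$. This proves Theorem 4.2. □
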